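\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\uk}{\underline{\varkappa}}

\title{Minimax Rates for Stochastic Mirror Descent\\ under Dependent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fort, Juditsky and Liang recently bounded the error of Stochastic Mirror Descent (SMD) for smooth convex problems whose observations obey a ``forgetting'' condition. We prove a sharper bound for the same algorithm under weaker assumptions. In the Euclidean setup we complement it, for every sequence of forgetting coefficients, with a lower bound which holds for all methods and matches up to an absolute constant. The intermediate $T^{-2/3}$ regime of the earlier bound disappears, as do its symmetry and small bias conditions. For coefficients of order $s^{-\alpha}$, the rate $O(1/\sqrt T)$ is attainable exactly when $\alpha>1/2$, whereas $\alpha\ge2$ was needed before. In that range, without noise at the optimum, the optimal rate is $T^{-2\alpha/(2\alpha+1)}$. We draw consequences for sparse recovery, high-dimensional linear regression and misspecified functional autoregression.
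\end{abstract}

\section{Introduction}
Our subject is the stochastic optimization problem
\[
f_*=\min_{x\in\X}\{f(x)=\bE_{\omega\sim\pi}[F(x,\omega)]\},
\]
with a smooth convex objective and a convex compact domain $\X$. Information on $f$ comes from noisy gradients $G(x_t,\omega_{t+1})$, where the $\omega_t$ are successive values of one dependent process. For independent observations the behavior of Stochastic Mirror Descent (SMD) is well understood \cite{NY,NJLS,JKT}. We ask exactly how much accuracy is lost to dependence.

A first answer is that the sample size gets divided by a mixing time. Results of this type were obtained for ergodic mirror descent in \cite{DAJJ}, and for adaptive and accelerated methods with Markovian data in \cite{DL,Sol}. Analyses of mirror descent through the Poisson equation appear in \cite{PB,BS}, and bounds which involve only the noise at the optimum, for strongly convex losses, in \cite{Even}. When the noise at the optimum is a martingale difference, one can hope for more. In well-specified least squares, dependence of the regressors need not affect the leading term of the error \cite{BJNNW,ZT,SZZ}.

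The closest work is that of Fort, Juditsky and Liang \cite{FJL}, who established this phenomenon for SMD in a general proximal setup, without strong convexity or a Markov structure. Their principal bound \cite[Proposition 3.3(ii)]{FJL} on the expected error after $T$ steps is
\begin{equation}\label{eq:old}
\frac{\Theta r_0^2\cL\,\ov s\,\ell\sqrt{1+\kappa}}{T}+\sqrt{\frac\Theta T}\,r_0\varsigma_*
+\cL^{1/3}\Big(\frac{\Theta r_0^2\,\ov s\,\ell\varsigma_*}{T}\Big)^{2/3}.
\end{equation}
Here $\cL$ is the smoothness constant, $r_0$ the initial distance, $\Theta$ the constant of the proximal setup, and $\varsigma_*,\kappa$ are noise parameters. The constant $\ell$ comes from an additional ``symmetry condition.'' The gap $\ov s$ is a lag at which the forgetting coefficient $\beta_s$ has dropped to the level $\sqrt\Theta r_0\cL(1+\kappa)/T+\varsigma_*/\sqrt T$.

We show that, for an unbiased oracle, the same algorithm attains
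\begin{equation}\label{eq:new}
\frac{\Theta r_0^2\cL(1+\kappa)}{T}+\sqrt{\frac\Theta T}\,r_0\varsigma_*
+\sum_{j=1}^{T-1}\min\Big\{\frac{\Theta r_0^2\cL}{T},\ \sqrt{\frac\Theta T}\,\frac{r_0\beta_j}{\sqrt{j+1}}\Big\}
\end{equation}
with no symmetry condition (Theorem~\ref{th:up} and Proposition~\ref{pr:tuned}). The first two terms are the bound of the independent case, so dependence has a purely additive cost. Up to an absolute constant, \eqref{eq:new} never exceeds the first two terms of \eqref{eq:old}, and it can be smaller by a power of $T$. For $\beta_s\asymp s^{-\alpha}$ with $\alpha\ne1/2$, the rates compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
 & best rate given by \cite[Theorem A.1]{FJL} & rate given by \eqref{eq:new}\\ \hline
$\varsigma_*>0$ & $T^{-\min\{1/2,\;2\alpha/(3\alpha+2)\}}$ & $T^{-\min\{1/2,\;\alpha\}}$\\
$\varsigma_*=0$ & $T^{-\alpha/(\alpha+1)}$ & $T^{-\min\{\alpha,\;2\alpha/(2\alpha+1)\}}$
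\end{tabular}
\end{center}
We then prove that in the Euclidean setup no method improves on \eqref{eq:new}, whatever the sequence $(\beta_j)_{j\ge1}$, and even if the extra assumptions of \cite{FJL} are imposed (Theorem~\ref{th:low}). Both bounds also cover a bias of arbitrary size, which may itself be forgotten over time.

The upper bound replaces the single gap of \cite{DAJJ,FJL} by a dyadic sequence of lags. The cost of each lag depends on how far the iterates move. That displacement is in turn controlled by the error we want to bound, which gives a closed inequality. Several ingredients are borrowed. Dyadic decompositions, and sums of the form $\sum_j\beta_j/\sqrt j$, come from limit theory for dependent sequences \cite{MW,PU}. Taking a past iterate as the comparison point is a device from last-iterate analysis \cite{SZ}, and bounding gradients by losses underlies the fast rates of \cite{SST}. Our lower bound follows the familiar principle that informative observations may never arrive, cf.\ \cite{BJNNW,WS}. Its new element is a process of bursts whose shape is fitted to the whole sequence $(\beta_j)$.

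For sparse recovery, the new bound removes the intermediate phase from the analysis of the multistage method of \cite{FJL}. For functional autoregression, it removes the requirement that the approximation error be $O(1/\sqrt T)$.

\paragraph{Organization.} The assumptions are collected in Section~\ref{sec:prob}. Section~\ref{sec:smd} contains the upper bound, the lower bound and the multistage result. Regression models are treated in Section~\ref{sec:app}. The proofs occupy the appendices.

\paragraph{Notation.} The Euclidean space $E$ carries a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. For a matrix, $\|\cdot\|_\infty$ is the largest magnitude of an entry, while $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$ are the sum and the maximum of the Euclidean norms of the columns. We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$. For a nonnegative sequence $c=(c_j)_{j\ge0}$ and $T\le\infty$ we put
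\[
W_{s,T}(c):=\sum_{s\le j<T}\frac{c_j}{\sqrt{j+1}}.
\]
Empty sums are zero.

\section{Stochastic Optimization Problem}\label{sec:prob}
Let $\X\subset E$ be convex and compact, with nonempty interior and $\|\cdot\|$-diameter $D$.
\begin{description}
\item[A1.] The objective $f$ is convex and continuously differentiable on $\X$. Its gradient $g$ vanishes at a point $x_*\in\X$.
\end{description}
Let $(\F_t)_{t\ge0}$ be a filtration to which $(\omega_t)$ is adapted, and let $\bE_t=\bE[\,\cdot\,|\F_t]$. Given an $\F_t$-measurable search point $x_t\in\X$, the oracle returns
\begin{equation}\label{eq:dec}
G(x_t,\omega_{t+1})=G_t(x_t)+b_t+\xi_{t+1},\qquad b_t:=\bE_t[G(x_t,\omega_{t+1})]-G_t(x_t).
\end{equation}
Here $G_t(\cdot)$ is an $\F_t$-measurable random mapping, and $\bE_t[\xi_{t+1}]=0$. The following conditions are required for all $t,s\ge0$ and every adapted sequence of search points.
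\begin{description}
\item[A2a.] On a fixed open convex neighborhood of $\X$, $G_t$ is the gradient of a convex function $F_t$ and satisfies $\|G_t(x)-G_t(x')\|_*\le\cL\|x-x'\|$, where $\cL>0$. Moreover, $G_t(x_*)=0$.
\item[A2b.] $\bE_t[\|\xi_{t+1}\|_*^2]\le\varsigma_*^2+\kappa\|G_t(x_t)\|_*^2$, where $\varsigma_*,\kappa\ge0$.
\item[A3a.] For a nonincreasing sequence $\beta_s\to0$,
\[
\bE\Big[\sup_{x\in\X}\|\bE_t[G_{t+s}(x)]-g(x)\|_*^2\Big]\le\beta_s^2 .
\]
\item[A3b.] For a nonincreasing sequence $\delta_s\ge0$, $\ \bE\big[\|\bE_t[b_{t+s}]\|_*^2\big]\le\delta_s^2$.
\end{description}
We normalize $F_t(x_*)=0$, so that $F_t\ge0$. Conditional expectations of $G_{t+s}(\cdot)$ are taken in the space of continuous mappings on $\X$. Hence an $\F_t$-measurable point may be substituted for $x$ in $\bE_t[G_{t+s}(x)]$.

\paragraph{Remarks.}
\begin{enumerate}
\item Assumptions A1 and A2 are taken from \cite{FJL}. The two parts of A3 are mixingale conditions in the sense of \cite{McL}. The forgetting condition of \cite{FJL} reads
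\begin{equation}\label{eq:fjlmix}
\|\bE_t[G_{t+s}(x)]-g(x)\|_*\le\rho_s(\mathsf M_t+\mathsf N_t\|x-x_*\|),\qquad
\bE[\mathsf M_t^2]\le\ov M^2,\quad\bE[\mathsf N_t^2]\le\ov N^2,
\end{equation}
with adapted $\mathsf M_t,\mathsf N_t$ and $\rho_s\to0$. By the tower property and Jensen's inequality, it implies A3a with $\beta_s=(\ov M+D\ov N)\min_{j\le s}\rho_j$. The bias condition of that paper, in the form $\bE[\|b_t\|_*^2]\le\delta^2$ in which its proofs use it, is A3b with $\delta_s\equiv\delta$. We do not assume its symmetry condition, which asks that for some $\ell\ge1$
\begin{equation}\label{eq:sym}
\la G_t(x)-G_t(x'),x-x_*\ra\le\ell\,\|G_t(x)\|_*\|x-x'\|,\qquad x,x'\in\X.
\end{equation}

\item Since $g(x)=\lim_s\bE[G_s(x)]$, the gradient $g$ is $\cL$-Lipschitz. Thus $f(x)-f_*\le\frac{\cL}{2}\|x-x_*\|^2$ on $\X$. We also use the standard cocoercivity inequality
\begin{equation}\label{eq:coco}
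\|G_t(x)\|_*^2\le\cL\la G_t(x),x-x_*\ra,\qquad x\in\X.
\end{equation}
To verify it for $F_t\in C^2$, write $G_t(x)-G_t(x_*)=Hu$, where $u=x-x_*$ and $H\succeq0$ is an average of Hessians. Then $\la Hu,v\ra^2\le\la Hu,u\ra\,\cL\|v\|^2$ for all $v$. The general case follows by mollification.
\end{enumerate}

\section{Stochastic Mirror Descent}\label{sec:smd}
\subsection{Stochastic Mirror Descent algorithm}
\paragraph{Proximal setup.} Fix a continuously differentiable $\vartheta:E\to\bR$ which is $1$-strongly convex for $\|\cdot\|$ and satisfies $0\le\vartheta(x)\le\Theta\|x\|^2$. Given an $\F_0$-measurable initial point $x_0\in\X$, put
\[
V(x,z):=\vartheta(z-x_0)-\vartheta(x-x_0)-\la\nabla\vartheta(x-x_0),z-x\ra .
\]
Then $V(x,z)\ge\frac12\|x-z\|^2$ and $V(x_0,z)\le\Theta\|z-x_0\|^2$. The Euclidean setup is $\|\cdot\|=\|\cdot\|_2$, $\vartheta=\frac12\|\cdot\|_2^2$, $\Theta=\frac12$.

\paragraph{SMD algorithm.} With a constant stepsize $\gamma>0$, the iterates and the output are
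\begin{equation}\label{eq:smd}
x_{t+1}:=\mathop{\mathrm{argmin}}_{z\in\X}\{\gamma\la G(x_t,\omega_{t+1}),z\ra+V(x_t,z)\},\qquad
\ov x_T:=\frac1T\sum_{t=0}^{T-1}x_t .
\end{equation}
Throughout, $r_0>0$ satisfies $\bE[\|x_0-x_*\|^2]\le r_0^2$. Define the \emph{effective noise level}
\[
\varsigma_{s,T}:=\varsigma_*+W_{0,T}(\delta)+W_{s,T}(\beta).
\]

\begin{theorem}\label{th:up}
Assume A1--A3. For all integers $T,s\ge1$ and all $0<\gamma\le[16\cL(s+\kappa)]^{-1}$,
\begin{equation}\label{eq:up}
\bE[f(\ov x_T)]-f_*\le\frac1T\sum_{t=0}^{T-1}\bE[f(x_t)]-f_*\lesssim\frac{\Theta r_0^2}{\gamma T}+\gamma\varsigma_{s,T}^2 .
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{ap:up}. The bound has the same form as for independent observations. Lags below $s$ only restrict the stepsize, and the remaining lags only raise the noise level. To optimize it, let
\begin{align}
\cD_T(r_0)&:=\sum_{j=1}^{T-1}\min\Big\{\frac{\Theta r_0^2\cL}{T},\ \sqrt{\frac\Theta T}\,\frac{r_0\beta_j}{\sqrt{j+1}}\Big\},\label{eq:D}\\
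\Psi_T(r_0)&:=\frac{\Theta r_0^2\cL(1+\kappa)}{T}+\sqrt{\frac\Theta T}\,r_0\big(\varsigma_*+W_{0,T}(\delta)\big)+\cD_T(r_0).\nonumber
\end{align}
The second entry of the minimum in \eqref{eq:D} is nonincreasing in $j$. Therefore
\begin{equation}\label{eq:var}
\Psi_T(r_0)=\min_{s\ge1}\Big\{\frac{\Theta r_0^2\cL(s+\kappa)}{T}+\sqrt{\frac\Theta T}\,r_0\,\varsigma_{s,T}\Big\}.
\end{equation}

\begin{proposition}\label{pr:tuned}
Assume A1--A3 and take $\gamma=\Theta r_0^2/(16\,T\,\Psi_T(r_0))$. Then, with an absolute constant $C_0$,
\[
\bE[f(\ov x_T)]-f_*\le C_0\Psi_T(r_0).
\]
\end{proposition}

The cost of dependence $\cD_T$ is easy to evaluate.

\begin{corollary}\label{co:rates}
In the asymptotic statements below, $T\to\infty$ and all other parameters are fixed.
\begin{enumerate}
\item[(i)] Let $\beta_j=Be^{-j/s_*}$ with $B>0$ and $s_*\ge1$. Then $\cD_T\asymp T^{-1}\ln T$. If also $\delta_j\equiv0$, then for all $T$
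\[
\Psi_T(r_0)\lesssim\frac{\Theta r_0^2\cL(s_*\nu+\kappa)}{T}+\sqrt{\frac\Theta T}\,r_0\varsigma_*,\qquad
\nu:=\ln\Big(e+\frac{B\sqrt{s_*}}{\varsigma_*+\sqrt{\Theta/T}\,r_0\cL s_*}\Big).
\]
\item[(ii)] Let $\beta_j=B(j+1)^{-\alpha}$ with $B,\alpha>0$. Then $\cD_T$ is of order $T^{-2\alpha/(2\alpha+1)}$ if $\alpha>\frac12$, of order $T^{-1/2}\ln T$ if $\alpha=\frac12$, and of order $T^{-\alpha}$ if $\alpha<\frac12$.
\item[(iii)] In general, $\cD_T=O(T^{-1/2})$ if and only if $\sup_{m\ge1}W_{m,m^2}(\beta)<\infty$.
\end{enumerate}
\end{corollary}
Both statements are proved in Appendix~\ref{ap:tuned}.

\paragraph{Remarks.} In \cite[Proposition 3.3]{FJL} both $\delta$ and $\beta_{\ov s}$ are $\lesssim\sqrt\Theta r_0\cL(1+\kappa)/T+\varsigma_*/\sqrt T$. Since $W_{s,T}(c)\le2c_s\sqrt T$ for nonincreasing $c$, the choice $s=\ov s+1$ in \eqref{eq:var} then gives
\[
\Psi_T(r_0)\lesssim\frac{\Theta r_0^2\cL(1+\ov s+\kappa)}{T}+\sqrt{\frac\Theta T}\,r_0\varsigma_* .
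\]
Part (ii) of that proposition assumes $\ov s\ell\sqrt{1+\kappa}\ge2(1+2\kappa)$, so this is at most a constant times the first two terms of \eqref{eq:old}. In its part (i), $\ov s\lesssim1+\kappa$, and we recover the bound stated there. Note also that when $\varsigma_*>0$, the logarithm $\nu$ in Corollary~\ref{co:rates}(i) stays bounded as $T$ grows, unlike its counterpart in \cite[Corollary 3.1]{FJL}.

For polynomial forgetting, the general bound of \cite[Theorem A.1]{FJL} contains terms of orders $1/(\gamma T)$, $\gamma\varsigma_*^2$, $\gamma s^2/T$, $\gamma^2s^2\varsigma_*^2$ and $s^{-\alpha}$. Minimizing their sum over $\gamma$ and $s$ gives the earlier rates listed in the introduction.

The stepsize of Proposition~\ref{pr:tuned} depends on $\beta$, but for large $T$ this knowledge is often unnecessary. Suppose $\delta_j\equiv0$, $\varsigma_*>0$ and $W_{s_0,\infty}(\beta)\le\varsigma_*$ for some $s_0\ge1$. Then the usual stepsize $\gamma=\sqrt{\Theta/T}\,r_0/\varsigma_*$ gives an error $\lesssim\sqrt{\Theta/T}\,r_0\varsigma_*$ for all $T\ge256\,\Theta r_0^2\cL^2(s_0+\kappa)^2/\varsigma_*^2$, by Theorem~\ref{th:up}.

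\paragraph{Stochastic $\upsilon$-complexity.} Let $T(\upsilon,r_0)$ be the least $T$ with $C_0\Psi_T(r_0)\le\upsilon$. This many oracle calls ensure expected accuracy $\upsilon$. By \eqref{eq:var}, for every $s\ge1$,
\begin{equation}\label{eq:compl}
T(\upsilon,r_0)\lesssim1+\frac{\Theta r_0^2\cL(s+\kappa)}{\upsilon}+\frac{\Theta r_0^2\varsigma_{s,\infty}^2}{\upsilon^2}.
\end{equation}
The term of order $\upsilon^{-3/2}$ in \cite[Proposition 3.4]{FJL} is absent.

\subsection{Lower bound}
By a \emph{method} we mean any measurable rule which produces $\widehat x\in\X$ from the mappings $G(\cdot,\omega_1),\dots,G(\cdot,\omega_T)$ and an independent randomization. This includes all algorithms making $T$ successive oracle calls.

\begin{theorem}\label{th:low}
Consider the Euclidean setup. Fix $T\ge1$, $r_0,\cL>0$, $\kappa,\varsigma_*\ge0$ and sequences $\beta,\delta$ as in A3, with
\begin{equation}\label{eq:b0}
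\beta_0\ge2\cL r_0\min\big\{1,\sqrt{(1+\kappa)/T}\big\}.
\end{equation}
There are a cube $\X$ of diameter $2r_0$ centered at $x_0=0$, and a finite family of problems on $\X$ satisfying A1--A3, such that every method has
\[
\bE[f(\widehat x)]-f_*\gtrsim\min\{\cL r_0^2,\ \Psi_T(r_0)\}
\]
on some problem of the family. These problems are quadratic and have stationary observations. They also satisfy \eqref{eq:sym} with $\ell=1$, and \eqref{eq:fjlmix} with $\rho_s=\beta_s$, $\ov M=1$, $\ov N=0$.
\end{theorem}
The proof is in Appendix~\ref{ap:low}.

\paragraph{Remarks.} The initial point has error at most $\cL r_0^2/2$. So under \eqref{eq:b0}, $\min\{\cL r_0^2,\Psi_T(r_0)\}$ is the dimension-free minimax risk up to absolute constants, both for our assumptions and for the stronger ones of \cite{FJL}. In particular, for $\delta_j\equiv0$, the condition in Corollary~\ref{co:rates}(iii) is necessary for \emph{any} method to guarantee the rate $T^{-1/2}$. Likewise, the factor $\ln T$ under geometric forgetting with $\varsigma_*=0$ cannot be removed.

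Condition \eqref{eq:b0} concerns only $\beta_0$, which does not enter $\Psi_T$. It excludes nearly deterministic $G_t$, and some such condition is needed because acceleration is possible when $G_t\equiv g$ \cite{Lan}.

\subsection{Multistage SMD algorithm for sparse optimization}
The next two assumptions cover standard, group and low-rank sparsity, with the $\ell_1$, block $\ell_1/\ell_2$ and nuclear norms respectively.
\begin{description}
\item[S1.] The point $x_*$ is $\chi$-sparse, and $\|z-z'\|\le\sqrt{2\chi}\|z-z'\|_2$ for all $\chi$-sparse $z,z'$. For $x\in\X$ we can compute a $\|\cdot\|_2$-nearest $\chi$-sparse point of $\X$, denoted $\mathrm{sparse}(x)$.
\item[S2.] $f(x)-f_*\ge\frac12\uk\|x-x_*\|_2^2$ on $\X$, with $\uk>0$.
\end{description}
We use the restart scheme of \cite{JKT,FJL} with new stage lengths.

\paragraph{Algorithm SMD-SR.} Start from $y_0\in\X$ with $\|y_0-x_*\|\le R$. At stage $k=0,\dots,K-1$, set
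\[
R_k:=2^{-k/2}R,\qquad T_k:=T\big(\uk R_k^2/(32\chi),\,R_k\big).
\]
Run \eqref{eq:smd} from $y_k$ on the next $T_k$ observations, using the stepsize of Proposition~\ref{pr:tuned} with $r_0=R_k$. Put $y_{k+1}:=\mathrm{sparse}(\ov x_{T_k})$.

\begin{proposition}\label{pr:sr}
Assume A1--A3, S1, S2 and $\varsigma_{1,\infty}<\infty$. Let $0<\upsilon<R$ and $K=\lceil2\log_2(R/\upsilon)\rceil$. Then $\bE[\|y_K-x_*\|^2]\le\upsilon^2$, and for every $s\ge1$
\[
\sum_{k<K}T_k\lesssim K\Big(1+\frac{\Theta\cL\chi(s+\kappa)}{\uk}\Big)+\frac{\Theta\chi^2\varsigma_{s,\infty}^2}{\uk^2\upsilon^2}.
\]
\end{proposition}
The proof is in Appendix~\ref{ap:sr}.

\paragraph{Remarks.} Let $\delta_j\equiv0$ and $\varsigma_*>0$, and take $s$ with $W_{s,\infty}(\beta)\le\varsigma_*$. This $s$ does not depend on $\upsilon$. The method then has the same two phases as in the independent case: linear convergence, followed by the rate $O(1/T)$ for the squared error. By comparison, the bound of \cite[Corollary 3.2]{FJL} for geometric forgetting has a first term of order $\ln^2(1/\upsilon)$ and an intermediate term of order $\upsilon^{-1}\ln(1/\upsilon)$. We make no optimality claim for Proposition~\ref{pr:sr}.

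\section{Application: High-dimensional Regression for Time Series}\label{sec:app}
\subsection{Linear regression with dependent regressors}
We observe $\omega_{t+1}=(\phi_t,Y_{t+1})\in\bR^n\times\bR^p$, where
\[
Y_{t+1}=x_*\phi_t+\epsilon_t+\zeta_{t+1},\qquad x_*\in\X\subset\bR^{p\times n}.
\]
\begin{description}
\item[R1.] The sequences $\phi_t,\epsilon_t,\zeta_t$ are adapted, $\|\phi_t\|_\infty\le\ov\phi$, $\bE_t[\zeta_{t+1}]=0$ and $\bE_t[\|\zeta_{t+1}\|_2^2]\le\sigma_*^2$.
\item[R2.] For a matrix $\Sigma\succeq0$ and nonincreasing sequences $\rho_s\to0$ and $\delta_s\ge0$,
\[
\bE\big[\|\bE_t[\phi_{t+s}\phi_{t+s}^\top]-\Sigma\|_\infty^2\big]\le\rho_s^2,\qquad
\bE\big[\|\bE_t[\epsilon_{t+s}\phi_{t+s}^\top]\|_{2,\infty}^2\big]\le\delta_s^2 .
\]
\end{description}
As in \cite{FJL}, we take
\[
f(x)=\tfrac12\mathrm{Tr}\big((x-x_*)\Sigma(x-x_*)^\top\big),\qquad G(x,\omega_{t+1})=(x\phi_t-Y_{t+1})\phi_t^\top,
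\]
and work with the norm $\|\cdot\|_{2,1}$. It admits a proximal setup with $\Theta\lesssim\ln(n+1)$ \cite{NN}.

\begin{proposition}\label{pr:lr}
(i) Under R1 and R2, Assumptions A1--A3 hold with $\cL=\ov\phi^2$, $\kappa=0$, $\varsigma_*=\sigma_*\ov\phi$, $\beta_s=D\rho_s$ and the given $\delta_s$. Hence SMD attains the error $C_0\Psi_T(r_0)$ for these parameters.

(ii) Let $p=1$, $n\ge2$, $\X=\{x:\|x\|_1\le r_0\}$ and $\epsilon_t=\zeta_t=0$. Put $m:=\lceil T/\lfloor\log_2n\rfloor\rceil$. For any $\ov\phi$ and $(\rho_s)$ there is a stationary design satisfying R1 and R2 such that every estimate based on $\omega_1,\dots,\omega_T$ obeys
\[
\sup_{x_*\in\X}\bE[f(\widehat x)]\gtrsim\frac{r_0^2}{m}\sum_{j=0}^{m-1}\min\Big\{\ov\phi^2,\ \rho_j\sqrt{\frac m{j+1}}\Big\}.
\]
\end{proposition}
For example, in the situation of (ii) let $\rho_j=\ov\phi^2(j+1)^{-\alpha}$ with $\alpha>1/2$, and let $T\ge\ln n$. Take $x_0=0$ and $s=\lceil m^{1/(2\alpha+1)}\rceil$ in \eqref{eq:var}, and keep the terms with $j+1\le m^{1/(2\alpha+1)}$ in (ii). We find that the minimax risk is
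\[
\ov\phi^2r_0^2\,\big(\ln n/T\big)^{2\alpha/(2\alpha+1)}
\]
up to factors depending only on $\alpha$. So in this non-Euclidean example SMD has the optimal dependence on the dimension as well.

\subsection{Misspecified functional autoregressive model}
Let $\eta_{t+1}=r(\eta_t)+\zeta_{t+1}$ in $\bR^p$, where the $\zeta_t$ are i.i.d., centered and independent of $\eta_0$, with $\bE[\|\zeta_1\|_2^2]\le\sigma_*^2$ for some $\sigma_*>0$. We use the natural filtration of $(\eta_t)$. The function $r$ is approximated by $x\Phi(\cdot)$, where $\Phi=[\Phi_1;\dots;\Phi_n]$ and $|\Phi_i|\le\ov\phi$.
\begin{description}
\item[F1.] The transition kernel $\mathsf P$ has an invariant law $\pi$. There are a function $w\ge1$ with $\pi(w^2)<\infty$ and constants $C_w$, $s_*\ge1$, $\mathsf K$ such that $C_w^2\sup_t\bE[w^2(\eta_t)]\le\mathsf K^2$ and
\[
|\mathsf P^sh(u)-\pi(h)|\le C_we^{-s/s_*}w(u)\qquad\text{for all $u$, all $s\ge0$ and all measurable $h$ with $|h|\le w$}.
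\]
\item[F2.] The set $\X$ contains an unconstrained minimizer $x_*$ of $f(x):=\frac12\bE_{\eta\sim\pi}[\|r(\eta)-x\Phi(\eta)\|_2^2]$, and $\|r(u)-x_*\Phi(u)\|_2\le\ov\epsilon\,w(u)$ for all $u$, with $\ov\epsilon<\infty$.
\end{description}
Under the drift and density conditions of \cite[Lemma B.1]{FJL}, that lemma gives F1 with $w$ growing exponentially. Those conditions also make $r$ continuous and of at most linear growth, so that a finite $\ov\epsilon$ exists automatically.

\begin{proposition}\label{pr:far}
Assume F1 and F2, and put $\ov\sigma:=\sigma_*+\mathsf K\ov\epsilon\sqrt{s_*}$ and $\nu:=\ln(e+D\mathsf K\ov\phi\sqrt{s_*}/\ov\sigma)$. Apply SMD to $\phi_t=\Phi(\eta_t)$ and $Y_{t+1}=\eta_{t+1}$, with the stepsize of Proposition~\ref{pr:tuned}. Then
\[
\bE[f(\ov x_T)]-f_*\lesssim\frac{\ln(n+1)\,r_0^2\,\ov\phi^2s_*\nu}{T}+\sqrt{\frac{\ln(n+1)}T}\,r_0\,\ov\phi\,\ov\sigma .
\]
\end{proposition}
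In \cite[Proposition 4.2]{FJL} the root mean square approximation error must be $O(1/\sqrt T)$. Here it may be of any fixed size. The results of this section are proved in Appendix~\ref{ap:app}.

\appendix
\section*{Appendix}
\section{Proofs for Section~\ref{sec:smd}}
\subsection{Proof of Theorem~\ref{th:up}}\label{ap:up}
For the analysis only, we continue the recursion up to time $N:=2T$. We also set
\[
x_t:=x_*\quad\text{for }t<0.
\]
In this proof $\sum_t$ means $\sum_{t=0}^{N-1}$. Note that $x_{t-N}=x_*$ for every $t$ in this range. For $0\le i\le N$ define
\[
\Gamma_i:=\frac1N\sum_t\bE[F_t(x_{t-i})],\qquad
\varphi_i:=\frac1N\sum_t\bE[f(x_{t-i})-f_*],\qquad
\sd_i^2:=\frac1N\sum_t\bE[\|x_t-x_{t-i}\|^2].
\]
Since $\varphi_i=\frac1N\sum_{t=0}^{N-1-i}\bE[f(x_t)-f_*]$, the sequence $\varphi_i$ is nonincreasing, and the middle expression in \eqref{eq:up} equals $2\varphi_T$. All errors will be expressed through
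\[
\lambda:=\max_{1\le i\le N}\sd_i/\sqrt i,
\]
which is finite because $\X$ is compact.

\begin{lemma}\label{le:chain}
Let $H_t$ be random continuously differentiable functions on $\X$. Suppose that for a nonnegative nonincreasing sequence $c$,
\[
\bE\Big[\sup_{x\in\X}\|\bE_t[\nabla H_{t+j}(x)]\|_*^2\Big]\le c_j^2\qquad\text{for all }t,j\ge0 ,
\]
and that $\sup_\X\|\nabla H_t\|_*$ is integrable. Then for all integers $k\ge0$ and $4k\le i\le j\le N$,
\[
\frac1N\sum_t\big|\bE[H_t(x_{t-i})-H_t(x_{t-j})]\big|\le4\lambda W_{k,T}(c).
\]
\end{lemma}
\begin{proof}
\textbf{1$^o$.} Let $0\le u<v\le N$. If $t<u$, then $x_{t-u}=x_{t-v}=x_*$. If $t\ge u$, both points are $\F_{t-u}$-measurable. Integrate $\nabla H_t$ along the segment between them, condition on $\F_{t-u}$, and apply the Cauchy--Schwarz inequality. This gives
\[
\big|\bE[H_t(x_{t-u})-H_t(x_{t-v})]\big|\le c_u\big(\bE[\|x_{t-u}-x_{t-v}\|^2]\big)^{1/2}.
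\]
A shift of the index shows that $\frac1N\sum_t\bE[\|x_{t-u}-x_{t-v}\|^2]\le\sd_{v-u}^2$. By concavity of the square root,
\begin{equation}\label{eq:link}
\frac1N\sum_t\big|\bE[H_t(x_{t-u})-H_t(x_{t-v})]\big|\le\lambda c_u\sqrt{v-u}.
\end{equation}

\textbf{2$^o$.} Put $n_l:=2^l(i+1)$. The pairs $(u,v)=(n_l-1,\min\{2n_l-1,j\})$, taken over all $l\ge0$ with $n_l\le j$, form a chain from $i$ to $j$. By \eqref{eq:link}, the quantity to be bounded is at most $\lambda\sum_{l:\,n_l\le N}c_{n_l-1}\sqrt{n_l}$.

The sequence $\bar c_u:=c_u/\sqrt{u+1}$ is nonincreasing, so
\[
c_{n_l-1}\sqrt{n_l}=n_l\,\bar c_{n_l-1}\le2\sum_{u=\lfloor n_l/2\rfloor}^{n_l-1}\bar c_u .
\]
These ranges of summation are disjoint and lie in $[2k,2T-1]$. Finally, $\bar c_{2u}+\bar c_{2u+1}\le2\bar c_u$ gives $\sum_{u=2k}^{2T-1}\bar c_u\le2W_{k,T}(c)$.
\end{proof}

Write $\varsigma:=\varsigma_{s,T}$. We apply the lemma twice. With $H_t(x)=\la b_t,x\ra$, $c=\delta$ and $k=i=0$, it gives
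\begin{equation}\label{eq:bias}
\frac1N\sum_t\big|\bE\la b_t,x_t-x_{t-j}\ra\big|\le4\lambda\varsigma,\qquad0\le j\le N.
\end{equation}
With $H_t=F_t-(f-f_*)$, which vanishes at $x_*$, and with $c=\beta$, $k=s$, $j=N$, it gives
\begin{equation}\label{eq:long}
|\Gamma_i-\varphi_i|\le4\lambda\varsigma,\qquad4s\le i\le N.
\end{equation}
Next, define
\[
S:=\frac1N\sum_t\bE\la G_t(x_t),x_t-x_*\ra,\qquad
Q:=\frac1N\sum_t\bE[\|G(x_t,\omega_{t+1})\|_*^2],
\]
\[
P:=\frac{\Theta r_0^2}{\gamma N}+4\lambda\varsigma+\frac\gamma2Q,\qquad
\varepsilon:=\frac{\Theta r_0^2}{\gamma T}+\gamma\varsigma^2 .
\]

\begin{lemma}\label{le:move}
Under the assumptions of the theorem,
\[
S\le P\le3\varepsilon+8\lambda\varsigma\qquad\text{and}\qquad
\frac{\lambda^2}{2\gamma}\le P+\max_{0\le i\le N}\Gamma_i .
\]
\end{lemma}
\begin{proof}
\textbf{1$^o$.} Let $\widehat G_u:=G(x_u,\omega_{u+1})$. The optimality condition in \eqref{eq:smd} gives, for $y\in\X$,
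\[
\gamma\la\widehat G_u,x_{u+1}-y\ra\le V(x_u,y)-V(x_{u+1},y)-V(x_u,x_{u+1}).
\]
Also, $\gamma\la\widehat G_u,x_u-x_{u+1}\ra\le\frac{\gamma^2}2\|\widehat G_u\|_*^2+V(x_u,x_{u+1})$. Add these two inequalities and use \eqref{eq:dec}. For every $\F_u$-measurable $y\in\X$ we obtain
\begin{equation}\label{eq:step}
\bE[V(x_{u+1},y)]\le\bE[V(x_u,y)]-\gamma\bE\la G_u(x_u),x_u-y\ra+\gamma\big|\bE\la b_u,x_u-y\ra\big|+\frac{\gamma^2}2\bE[\|\widehat G_u\|_*^2].
\end{equation}

\textbf{2$^o$.} Sum \eqref{eq:step} over $0\le u<N$ with $y=x_*$, and apply \eqref{eq:bias} with $j=N$. This gives $S\le P$. By A2b, A3b and \eqref{eq:coco},
\[
Q\le3\big[(1+\kappa)\cL S+\varsigma_*^2+\delta_0^2\big]\le3(1+\kappa)\cL P+3\varsigma^2,
\]
where we used $\varsigma_*+\delta_0\le\varsigma$. As $\gamma\cL(1+\kappa)\le1/16$, we get $P\le\frac32\varepsilon+4\lambda\varsigma+\frac12P$. The first claim follows.

\textbf{3$^o$.} Fix $1\le j\le N$ and $0\le t<N$, and take $y=x_{t-j}$. By convexity and nonnegativity of $F_u$,
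\[
-\la G_u(x_u),x_u-y\ra\le F_u(y)-F_u(x_u)\le F_u(y).
\]
Sum \eqref{eq:step} from $u=u_0:=\max\{t-j,0\}$ to $u=t-1$. The initial term $\bE[V(x_{u_0},y)]$ is zero if $t\ge j$, and equals $\bE[V(x_0,x_*)]\le\Theta r_0^2$ if $t<j$. Hence
\[
\tfrac12\bE[\|x_t-x_{t-j}\|^2]\le\Theta r_0^2\,\mathbf 1_{\{t<j\}}
+\gamma\sum_{u=u_0}^{t-1}\Big(\bE[F_u(x_{t-j})]+\big|\bE\la b_u,x_u-x_{t-j}\ra\big|+\frac\gamma2\bE[\|\widehat G_u\|_*^2]\Big).
\]
Substitute $i=u-(t-j)\in\{0,\dots,j-1\}$, so that $x_{t-j}=x_{u-i}$. For fixed $i$, each $u\in\{0,\dots,N-1\}$ arises from at most one $t$, and all summands are nonnegative. Averaging over $t$ and using \eqref{eq:bias}, we find
\[
\tfrac12\sd_j^2\le\frac jN\Theta r_0^2+\gamma\sum_{i=0}^{j-1}\Big(\Gamma_i+4\lambda\varsigma+\frac\gamma2Q\Big)\le\gamma j\Big(P+\max_i\Gamma_i\Big).
\]
This is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:up}]
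\textbf{1$^o$.} We first bound $\Gamma_i$ at short lags. For $y\in\X$, smoothness and Young's inequality give
\[
F_t(y)\le F_t(x_t)+\frac1{2\cL}\|G_t(x_t)\|_*^2+\cL\|y-x_t\|^2\le\tfrac32\la G_t(x_t),x_t-x_*\ra+\cL\|y-x_t\|^2 .
\]
The second step uses convexity and \eqref{eq:coco}. Take $y=x_{t-i}$ and recall that $4s\cL\le1/(4\gamma)$. Then
\begin{equation}\label{eq:short}
\Gamma_i\le\tfrac32S+\cL i\lambda^2\le\tfrac32P+\frac{\lambda^2}{4\gamma},\qquad0\le i\le\min\{4s,N\}.
\end{equation}
At the long lags $4s<i\le N$, if there are any, \eqref{eq:long} and the monotonicity of $\varphi$ yield
\[
\Gamma_i\le\varphi_i+4\lambda\varsigma\le\varphi_{4s}+4\lambda\varsigma\le\Gamma_{4s}+8\lambda\varsigma .
\]

\textbf{2$^o$.} Thus $\max_i\Gamma_i\le\frac32P+\frac{\lambda^2}{4\gamma}+8\lambda\varsigma$. Inserting this in Lemma~\ref{le:move}, we get
\[
\frac{\lambda^2}{4\gamma}\le\tfrac52P+8\lambda\varsigma\le\tfrac{15}2\varepsilon+28\lambda\varsigma
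\le\tfrac{15}2\varepsilon+\frac{\lambda^2}{8\gamma}+2\cdot28^2\gamma\varsigma^2 .
\]
Therefore $\lambda^2/\gamma\lesssim\varepsilon$. It follows that $\lambda\varsigma\le\frac12(\lambda^2/\gamma+\gamma\varsigma^2)\lesssim\varepsilon$ and $P\lesssim\varepsilon$.

\textbf{3$^o$.} If $4s\le T$, then \eqref{eq:long} and \eqref{eq:short} give $\varphi_T\le\varphi_{4s}\le\Gamma_{4s}+4\lambda\varsigma\lesssim\varepsilon$. If $4s>T$, smoothness of $f$ gives
\[
\varphi_T\le\varphi_0\le\tfrac12\cL\,\sd_N^2\le\cL T\lambda^2\le\frac{\lambda^2}{4\gamma}\lesssim\varepsilon .
\]
This proves the second inequality in \eqref{eq:up}. The first is convexity of $f$.
\end{proof}

\subsection{Proofs of Proposition~\ref{pr:tuned} and Corollary~\ref{co:rates}}\label{ap:tuned}
Let $s$ attain the minimum in \eqref{eq:var}, and write $\Psi=\Psi_T(r_0)$. From $\Psi\ge\Theta r_0^2\cL(s+\kappa)/T$ we get $\gamma\le[16\cL(s+\kappa)]^{-1}$. From $\Psi^2\ge\Theta r_0^2\varsigma_{s,T}^2/T$ we get $\gamma\varsigma_{s,T}^2\le\Psi/16$. Since $\Theta r_0^2/(\gamma T)=16\Psi$, the proposition follows from Theorem~\ref{th:up}. We turn to the corollary.

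(i) For any $\nu\ge1$, the integer $s=\lceil s_*\nu\rceil\le2s_*\nu$ satisfies
\begin{equation}\label{eq:geo}
W_{s,\infty}(\beta)\le\frac{Be^{-\nu}}{\sqrt{s_*}\,(1-e^{-1/s_*})}\le2B\sqrt{s_*}\,e^{-\nu}.
\end{equation}
With the stated $\nu$, substitution in \eqref{eq:var} gives the bound on $\Psi_T$. The case $\varsigma_*=0$ shows that $\cD_T=O(T^{-1}\ln T)$. Conversely, for large $T$ the first entry of the minimum in \eqref{eq:D} is the smaller one whenever $j\le\frac14s_*\ln T$.

(ii) The two entries in \eqref{eq:D} cross at an index $J\asymp T^{1/(2\alpha+1)}$. Hence
\[
\cD_T\asymp\frac JT+\frac1{\sqrt T}\sum_{J\le j<T}j^{-\alpha-1/2},
\]
which gives the three cases.

(iii) For sufficiency, split the sum \eqref{eq:D} at $m=\lceil\sqrt T\rceil$ and use $W_{m,T}(\beta)\le W_{m,m^2}(\beta)$. For necessity, let $J(T)$ be the first index $1\le j<T$ at which the second entry is the smaller one, and $J(T)=T$ if there is none. If $\cD_T=O(T^{-1/2})$, there is $A<\infty$ with $J(T)\le A\sqrt T$ and $W_{J(T),T}(\beta)\le A$ for all $T$. For large $m$ and $m'=\lceil m^{3/2}\rceil$ we have $J(m')\le m$ and $J(m^2)\le m'$. So $W_{m,m^2}(\beta)=W_{m,m'}(\beta)+W_{m',m^2}(\beta)\le2A$.\qed

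\subsection{Proof of Theorem~\ref{th:low}}\label{ap:low}
We need a process that forgets at a prescribed rate, has a large mean, and yet often vanishes throughout the observation period. Let $Z_t$, $t\in\mathbf Z$, be independent Bernoulli variables with mean $q:=1/(4T)$, and let
\[
\tau_t:=\min\{u\ge0:Z_{t-u}=1\}.
\]
In the lemma, $\bE_t$ denotes conditioning on $(Z_u)_{u\le t}$.

\begin{lemma}\label{le:burst}
Let $\Lambda>0$ and let $c$ be nonnegative and nonincreasing. There are numbers $a_u\in[0,\Lambda]$, zero for $u\ge T$, such that the stationary process $h_t:=a_{\tau_t}$ has the following properties.
\begin{enumerate}
\item[(a)] $\mathrm{Var}(\bE_t[h_{t+s}])\le\bE[a_{\tau_t+s}^2]\le c_s^2/4$ for all $s\ge0$.
\item[(b)] $\displaystyle\bE[h_t]\ge\frac3{64T}\sum_{j=0}^{T-1}\min\Big\{\Lambda,\ c_j\sqrt{\frac T{j+1}}\Big\}$.
\item[(c)] With probability at least $1/2$, $h_0=\dots=h_{T-1}=0$.
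\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Delta_j:=c_j-c_{j+1}$ for $j<T-1$ and $\Delta_{T-1}:=c_{T-1}$. Define
\[
\widetilde a_u:=\sum_{u\le j<T}\Delta_j\sqrt{\frac T{j+1}},\qquad a_u:=\min\{\Lambda,\widetilde a_u\}.
\]

(a) The sequence $u\mapsto\mathbf 1_{\{u\le j\}}/\sqrt{j+1}$ has unit $\ell_2$-norm, and it vanishes on $u\ge s$ when $j<s$. By the triangle inequality,
\[
\Big(\sum_{u\ge s}\widetilde a_u^2\Big)^{1/2}\le\sqrt T\sum_{s\le j<T}\Delta_j\le\sqrt Tc_s .
\]
As $\mathrm{Prob}(\tau_t=u)=q(1-q)^u\le q$, we get $\bE[a_{\tau_t+s}^2]\le qTc_s^2=c_s^2/4$. Splitting according to whether some $Z_u$ with $t<u\le t+s$ equals one, we also have
\begin{equation}\label{eq:renew}
\bE_t[h_{t+s}]=\sum_{u<s}q(1-q)^ua_u+(1-q)^sa_{\tau_t+s}.
\end{equation}
The first term is deterministic, which proves (a).

(b) The sequence $\widetilde a_u$ is nonincreasing. Let $k$ be the number of its terms which are at least $\Lambda$. Then
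\[
\sum_ua_u=k\Lambda+\sum_{k\le j<T}\Delta_j\sqrt{\frac T{j+1}}\,(j+1-k)\ge k\Lambda+\frac{\sqrt T}2\sum_{2k\le j<T}\Delta_j\sqrt{j+1}.
\]
On the other hand,
\[
W_{2k,T}(c)=\sum_{2k\le j<T}\Delta_j\sum_{i=2k}^j\frac1{\sqrt{i+1}}\le2\sum_{2k\le j<T}\Delta_j\sqrt{j+1}.
\]
So $4\sum_ua_u\ge2k\Lambda+\sqrt T\,W_{2k,T}(c)$, and the right-hand side is at least the sum in (b). It remains to note that $(1-q)^u\ge3/4$ for $u<T$, whence $\bE[h_t]\ge\frac3{16T}\sum_ua_u$.

(c) With probability at least $1-2Tq=1/2$ we have $Z_u=0$ for all $|u|<T$. In that case $\tau_t\ge T$ for $0\le t<T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:low}]
\textbf{1$^o$.} We construct four families, one for each of the four contributions to $\Psi_T$. In each of them
\[
\X=[-r_0/\sqrt d,\ r_0/\sqrt d]^d,\qquad f(x)=\tfrac\mu2\|x-x_*\|_2^2,
\]
and $x_*$ ranges over the vertices of $\X$. The mapping $G(\cdot,\omega)$ is the gradient of a convex quadratic $F(\cdot,\omega)$ with mean $f$. The auxiliary random variables do not depend on $x_*$. Those with time index at most $t$, together with the randomization of the method, generate $\F_t$. We always have $G_t(x)=H(x-x_*)$ for a random diagonal matrix $0\preceq H\preceq\cL I$. So A1, A2a and \eqref{eq:sym} with $\ell=1$ hold.

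For each coordinate $i$ there will be an event of probability at least $1/2$ on which $G(\cdot,\omega_1),\dots,G(\cdot,\omega_T)$ do not depend on the sign of $[x_*]_i$. On this event the method gives the same output for two vertices differing only in coordinate $i$. Since $(z-a)^2+(z+a)^2\ge2a^2$, the average over vertices of $\bE[(\widehat x_i-[x_*]_i)^2]$ is at least $r_0^2/(2d)$. Summing over $i$, we find a vertex with
\begin{equation}\label{eq:assouad}
\bE[f(\widehat x)]-f_*\ge\mu r_0^2/4 .
\end{equation}

\textbf{2$^o$. Dependence.} Take $d$ independent copies $h_{t,i}$ of the process in Lemma~\ref{le:burst}, with $\Lambda=\cL$ and $c_j=\beta_j/(2r_0)$. Let $\mu$ be their mean, and put
\[
G(x,\omega_{t+1})=G_t(x)=\mathrm{Diag}(h_{t,1},\dots,h_{t,d})(x-x_*).
\]
Here $b_t=\xi_{t+1}=0$. Part (c) of the lemma provides the required events, and part (b) gives $\mu r_0^2\gtrsim\cD_T(r_0)$. Furthermore,
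\[
\sup_{x\in\X}\|\bE_t[G_{t+s}(x)]-g(x)\|_2^2\le U_{t,s}:=\frac{4r_0^2}d\sum_{i=1}^d(\bE_t[h_{t+s,i}]-\mu)^2 .
\]
By part (a), $\bE[U_{t,s}]\le\beta_s^2/4$, so A3a holds for every $d$.

To obtain \eqref{eq:fjlmix} as well, note that $U_{t,s}=0$ unless $s$ belongs to the finite set $\mathcal S:=\{s<T:\beta_s>0\}$. Put $\mathsf M_t^2:=\max_{s\in\mathcal S}U_{t,s}/\beta_s^2$. Then
\[
\bE[\mathsf M_t^2]\le\tfrac14+\sum_{s\in\mathcal S}\beta_s^{-2}\,\bE\big|U_{t,s}-\bE[U_{t,s}]\big| .
\]
Each $U_{t,s}$ is an average of $d$ bounded i.i.d.\ variables whose law does not depend on $t$. So the right-hand side is at most $1$, for all $t$, once $d$ is large enough.

In the three remaining families $d=1$.

\textbf{3$^o$. Multiplicative noise.} Let $p_0:=\min\{1,(1+\kappa)/(2T)\}$. Take independent Bernoulli variables $Z'_t$ with mean $p_0$ and $Z''_t$ with mean $1/(1+\kappa)$. Put
\[
G_t(x)=\cL Z'_t(x-x_*),\qquad G(x,\omega_{t+1})=(1+\kappa)Z''_{t+1}G_t(x),\qquad\mu=p_0\cL .
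\]
Then $b_t=0$ and $\bE_t[\xi_{t+1}^2]=\kappa G_t(x_t)^2$. For $s\ge1$ we have $\bE_t[G_{t+s}]=g$. Hence \eqref{eq:fjlmix}, and with it A3a, holds for $\mathsf M_t=2r_0\cL|Z'_t-p_0|/\beta_0$, since \eqref{eq:b0} gives $\bE[\mathsf M_t^2]\le1$. All $T$ observed mappings vanish with probability at least $1-Tp_0/(1+\kappa)\ge1/2$. Finally, $\mu r_0^2\gtrsim\cL r_0^2\min\{1,(1+\kappa)/T\}$.

\textbf{4$^o$. Noise of level $\varsigma_*$.} Put $\mu=\min\{\cL,\varsigma_*/(r_0\sqrt{8T})\}$, $G_t=g$ and $G(x,\omega_{t+1})=2TZ'_{t+1}g(x)$, where the $Z'_t$ are now independent Bernoulli variables with mean $1/(2T)$. Then $b_t=0$ and $\bE_t[\xi_{t+1}^2]\le8T\mu^2r_0^2\le\varsigma_*^2$. All observed mappings vanish with probability at least $1/2$, and $\mu r_0^2\gtrsim\min\{\cL r_0^2,\,r_0\varsigma_*/\sqrt T\}$.

\textbf{5$^o$. Bias.} Apply Lemma~\ref{le:burst} with $c_j=\delta_j/r_0$ and any $\Lambda>c_0\sqrt T$. If the mean of $h_t$ exceeds $\cL$, scale the process down so that its mean equals $\cL$. Call the resulting mean $\mu$, and put
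\[
G_t=g,\qquad G(x,\omega_{t+1})=\mu x-h_tx_* .
\]
Then $\xi_{t+1}=0$ and $b_t=(\mu-h_t)x_*$, so A3b follows from part (a). Part (c) provides the required event. Part (b) gives $\mu r_0^2\gtrsim\min\{\cL r_0^2,\,r_0W_{0,T}(\delta)/\sqrt T\}$.

The largest of the four values of $\mu r_0^2$ is $\gtrsim\min\{\cL r_0^2,\Psi_T(r_0)\}$. We select the corresponding family and apply \eqref{eq:assouad}.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:sr}}\label{ap:sr}
The stage lengths are deterministic, and A1--A3 are invariant under time shifts. So Proposition~\ref{pr:tuned} applies at every stage. Suppose that $\bE[\|y_k-x_*\|^2]\le R_k^2$. Since $x_*$ is $\chi$-sparse, $\|y_{k+1}-x_*\|_2\le2\|\ov x_{T_k}-x_*\|_2$. By S1 and S2,
\[
\bE[\|y_{k+1}-x_*\|^2]\le8\chi\,\bE[\|\ov x_{T_k}-x_*\|_2^2]\le\frac{16\chi}{\uk}\big(\bE[f(\ov x_{T_k})]-f_*\big)\le\tfrac12R_k^2 .
\]
By induction, $\bE[\|y_K-x_*\|^2]\le2^{-K}R^2\le\upsilon^2$. Next, \eqref{eq:compl} gives
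\[
T_k\lesssim1+\frac{\Theta\cL\chi(s+\kappa)}{\uk}+\frac{\Theta\chi^2\varsigma_{s,\infty}^2}{\uk^2R_k^2}.
\]
Sum over $k$ and use $\sum_{k<K}R_k^{-2}\le2^KR^{-2}\le2\upsilon^{-2}$.\qed

\section{Proofs for Section~\ref{sec:app}}\label{ap:app}
\subsection{Proof of Proposition~\ref{pr:lr}}
(i) The decomposition \eqref{eq:dec} holds with
\[
G_t(x)=(x-x_*)\phi_t\phi_t^\top,\qquad b_t=-\epsilon_t\phi_t^\top,\qquad\xi_{t+1}=-\zeta_{t+1}\phi_t^\top,
\]
and $G_t$ is the gradient of $F_t(x)=\frac12\|(x-x_*)\phi_t\|_2^2$. Assumptions A2a and A3a follow from the inequality $\|AB\|_{2,\infty}\le\|A\|_{2,1}\|B\|_\infty$. Assumption A1 is clear, and A2b and A3b are immediate from R1 and R2.

(ii) Let $d=\lfloor\log_2n\rfloor$, and index $2^d$ of the $n$ coordinates by $\theta\in\{\pm1\}^d$. For $i\le d$, let $\psi_i\in\bR^n$ have the entry $\theta_i$ at coordinate $\theta$, and zeros at the remaining coordinates. Use the construction of Lemma~\ref{le:burst} with $m$ in place of $T$, $\Lambda=\ov\phi^2$ and $c=\rho$. Thus $q=1/(4m)$. Write $\mu=\bE[h_t]$. Let $I_t$ be i.i.d.\ labels, uniform on $\{1,\dots,d\}$ and independent of $(Z_t)$. Let $\F_t$ be generated by $(Z_u,I_u)_{u\le t}$, and put
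\[
\phi_t:=\sqrt{h_t}\,\psi_{I_{t-\tau_t}},\qquad\Sigma:=\bE[\phi_t\phi_t^\top]=\frac\mu d\sum_{i=1}^d\psi_i\psi_i^\top .
\]
Clearly R1 holds. As in \eqref{eq:renew}, $\bE_t[\phi_{t+s}\phi_{t+s}^\top]$ is a deterministic matrix plus a matrix with entries bounded in magnitude by $a_{\tau_t+s}$. Its mean is $\Sigma$, so
\[
\|\bE_t[\phi_{t+s}\phi_{t+s}^\top]-\Sigma\|_\infty\le a_{\tau_t+s}+\bE[a_{\tau_t+s}].
\]
Part (a) of the lemma now gives R2.

Let $x_*$ be $r_0$ times the basis row vector of coordinate $\theta$. Then $x_*\psi_i=r_0\theta_i$ and
\[
f(x)=\frac\mu{2d}\sum_{i=1}^d(x\psi_i-r_0\theta_i)^2 .
\]
The observations do not depend on $\theta_i$ unless $Z_u=1$ and $I_u=i$ for some $-m<u<T$. This has probability at most $(T+m)q/d\le1/2$, because $m\le T\le md$. Averaging over $\theta$ as in the proof of \eqref{eq:assouad}, we find $\theta$ with $\bE[f(\widehat x)]\ge\mu r_0^2/4$. Part (b) of the lemma completes the proof.\qed

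\subsection{Proof of Proposition~\ref{pr:far}}
Put $\epsilon(u):=r(u)-x_*\Phi(u)$, $\epsilon_t:=\epsilon(\eta_t)$ and $\Sigma:=\pi(\Phi\Phi^\top)$. The normal equations read $\pi(\epsilon\Phi^\top)=0$. Hence $f(x)-f_*=\frac12\mathrm{Tr}((x-x_*)\Sigma(x-x_*)^\top)$. Assumption R1 is clear.

Apply F1 to $\Phi_i\Phi_j$, which is bounded in magnitude by $\ov\phi^2w$. Apply it also to $\la v,\epsilon(\cdot)\ra\Phi_j$ for unit vectors $v$. These functions are centered under $\pi$ and bounded in magnitude by $\ov\epsilon\,\ov\phi\,w$. The resulting pointwise bounds are uniform in $i,j,v$, so R2 holds with
\[
\rho_s=\mathsf K\ov\phi^2e^{-s/s_*},\qquad\delta_s=\mathsf K\,\ov\epsilon\,\ov\phi\,e^{-s/s_*}.
\]
In particular, $W_{0,\infty}(\delta)\lesssim\mathsf K\,\ov\epsilon\,\ov\phi\sqrt{s_*}$. For $s=\lceil s_*\nu\rceil$, inequality \eqref{eq:geo} with $B=D\mathsf K\ov\phi^2$ gives $W_{s,\infty}(\beta)\le2\ov\phi\,\ov\sigma$. Thus $\varsigma_{s,T}\lesssim\ov\phi\,\ov\sigma$, and the claim follows from \eqref{eq:var} and Proposition~\ref{pr:lr}(i).\qed

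\end{document}
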